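\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{remark}{\sc Remark}[section]
\newtheorem{lemma}{\sc Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\Hs}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{\bf Minimax estimation in spatial function-on-function regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study spatial function-on-function regression without assuming that the curves or the coefficient functions have finite rank. We construct closed-form estimators and prove matching upper and lower bounds for their integrated squared errors. The regression coefficient function is estimated at the rate known for independent data. If the weight matrix is asymmetric, so is the spatial autocorrelation function, even when the predictor has no effect. If the weight matrix is symmetric, the optimal rate has a phase transition in the strength of the predictor as an instrument. It is always faster than the best rate available from exogeneity of the predictor alone. We also obtain root-$n$ Gaussian approximations for smoothed coefficient surfaces. When the ranks are finite, the same estimators are root-$n$ consistent and asymptotically Gaussian as whole surfaces, with the ranks and eigenfunctions unknown. The rate results need only fourth moments and no eigenvalue gaps.
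\end{abstract}

\section{Introduction}

Function-on-function regression relates a response curve to a predictor curve through an integral operator. Estimating its kernel is an ill-posed problem. For independent observations, the optimal rate depends on the smoothness of the kernel and on the eigenvalues of the predictor, and functional principal component (FPC) methods attain it (Hall and Horowitz, 2007; Imaizumi and Kato, 2018).

For curves observed on areal units, Beyaztas et al.\ (2025) proposed the spatial function-on-function regression (SFoFR) model
\begin{equation}\label{eq:model}
Y_i(t)=\sum_{j=1}^n w_{ij}\int_0^1Y_j(u)\rho(u,t)\,du+\int_0^1X_i(s)\beta(s,t)\,ds+\epsilon_i(t),
\end{equation}
where $W=(w_{ij})$ is a known weight matrix. Their Theorem 3.1 states that an estimator of $(\rho,\beta)$ is $\sqrt n$-consistent with a Gaussian process limit. The proof places the curves, errors and kernels in fixed finite-dimensional spaces, which reduces \eqref{eq:model} to the multivariate model of Zhu et al.\ (2020). It concerns a local minimizer of a nonconvex criterion. It also uses a rank condition on the lagged conditional mean, which fails when $\beta=0$.

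Related work relies on instrumental variables. Hoshino (2024) treats scalar covariates and obtains upper bounds and pointwise normality for a sieve two-stage least squares estimator, in terms of a measure of instrument strength. Beyaztas et al.\ (2026) apply penalized two-stage least squares to \eqref{eq:model}. Fidan et al.\ (2026) derive Gaussian limits for a quantile version at fixed spline dimensions. Ando and Hoshino (2025) combine instruments with quadratic moments in a functional panel model. To our knowledge, the optimal rates for \eqref{eq:model} have not been determined.

We determine them for asymmetric and for symmetric weights. Let the eigenvalues of the error covariance decay like $j^{-a}$, let $\rho$ have smoothness $p$, and let the signal from the predictor have variance at least of order $j^{-c}$ in the first $j$ error directions. The minimax rate for the integrated squared error of $\rho$ is
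\[
n^{-\frac{2p}{2p+a+1}}\quad\text{for asymmetric }W,\qquad
n^{-\frac{2p}{2p+\max(a+1,\,c-a+2)}}\quad\text{for symmetric }W,
\]
with an extra logarithmic factor in the second case when $c=2a-1$. Both improve on the order $n^{-2p/(2p+c+1)}$, which we show cannot be beaten using only exogeneity of $X$.

Several ingredients are known. Quadratic moments for spatial autoregression are developed in Lee (2007), and identification of multivariate models is studied by Yang and Lee (2017). Our first step is a regularized, unsymmetrized form of score matching (Hyv\"arinen, 2005), whose equations are linear when the precision matrix is linear in the parameters (Forbes and Lauritzen, 2015). Liang and Zou (2023) use score matching for scalar spatial autoregression. Our instrument condition is a link condition in the spirit of Chen and Reiss (2011). What is new is the infinite-dimensional analysis, the inversion of the instrument on the response side of $\rho$, and the matching lower bounds.

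Section~\ref{sec:2} gives the conditions and the basic identity. Section~\ref{sec:3} defines the estimators and states the theorems. Section~\ref{sec:4} gives examples, and Section~\ref{sec:5} concludes. All proofs are in the supplementary material that follows.

\section{Model, notations, and nomenclature}\label{sec:2}

Let $\Hs=\mathcal L^2[0,1]$. We identify a kernel with its operator, so that $(\rho f)(t)=\int f(u)\rho(u,t)du$. The operator, Hilbert--Schmidt (Frobenius) and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Thus $\|\wh\rho-\rho\|_2^2$ is the integrated squared error. A star denotes the adjoint, $fg^*$ is the operator $u\mapsto\langle g,u\rangle f$, and $\otimes$ is the Kronecker product. A scalar added to an operator stands for that multiple of $I$, and $1\{\Sigma\ge x\}$ is a spectral projection. On $\Hs^n$, model \eqref{eq:model} reads
\[
Y=(W\otimes\rho)Y+(I\otimes\beta)X+\epsilon .
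\]
Put $D=W-W^\top$. Fix $M\ge1$, $a,b>1$, $c>0$, $p\ge(a+1)/2$ and $q\ge\{\max(a,b)+1\}/2$. Our standing conditions are the following.

\begin{itemize}
\item[$C_1$] $w_{ii}=0$, $\|W\|\le M$, $\|(I-W\otimes\rho)^{-1}\|\le M$, and
\[
\|x_0I+x_1(W+W^\top)+x_2W^\top W\|_2^2\ge n|x|^2/M\qquad(x\in\mathbb R^3).
\]
\item[$C_2$] $X=(V\otimes I)\xi$ for an unknown nonrandom matrix $V$ with $\|V\|,\|V^{-1}\|\le M$ and $\|V\|_2^2=n$. The sequences $(\epsilon_i)$ and $(\xi_i)$ are independent of each other. Each is i.i.d.\ and centered, with unknown covariance operators $\Sigma$ and $C$, respectively. For all $u\in\Hs$,
\[
\E\langle\epsilon_1,u\rangle^4\le M\langle u,\Sigma u\rangle^2,\qquad
\E\langle\xi_1,u\rangle^4\le M\langle u,Cu\rangle^2 .
\]
\item[$C_3$] The ordered eigenpairs $(\sigma_j,\phi_j)$ of $\Sigma$ and $(\nu_j,\psi_j)$ of $C$ satisfy $\sigma_j\le Mj^{-a}$ and $\nu_j\le Mj^{-b}$.
\item[$C_4$] The operators $\rho,\rho^*,\beta^*$ vanish on $\ker\Sigma$, and $\beta$ vanishes on $\ker C$. Summing over positive eigenvalues,
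\[
\sum_{j,k}\frac{\langle\phi_j,\rho\phi_k\rangle^2}{\min(\sigma_j,\sigma_k)^{2p/a}}\le M,\qquad
\sum_{j,k}\frac{\langle\phi_j,\beta\psi_k\rangle^2}{\min(\sigma_j^{1/a},\nu_k^{1/b})^{2q}}\le M .
\]
\end{itemize}
To estimate $\rho$ we add \emph{one} of two further conditions.
\begin{itemize}
\item[$C_5$] (Asymmetry) $\|D\|_2^2\ge n/M$.
\item[$C_6$] (Instrument strength) For every $k\ge1$,
\[
\beta C^2(C+k^{-b})^{-1}\beta^*\ge M^{-1}k^{-c}\,1\{\Sigma\ge k^{-a}\}.
\]
\end{itemize}

For symmetric $W$, the last part of $C_1$ is a uniform version of the linear independence of $I,W,W^2$ used by Bramoull\'e et al.\ (2009). Condition $C_2$ allows spatially correlated predictors. When $\sigma_j\asymp j^{-a}$ and $\nu_j\asymp j^{-b}$, condition $C_4$ describes Sobolev-type balls of orders $p$ and $q$. In $C_6$, the operator $\beta C\beta^*$ is the covariance of $\beta\xi_i$, and $C(C+k^{-b})^{-1}$ is a smoothed projection on the leading FPCs of the predictor.

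The estimators rest on the next identity. Write $(Y,X)=\mathcal T(\epsilon,X)$, where
\[
\mathcal T=(I-\mathcal N)^{-1},\qquad
\mathcal N=\begin{pmatrix}W\otimes\rho&I\otimes\beta\\0&0\end{pmatrix}.
\]

\begin{proposition}\label{prop}
Let $S$ be a bounded positive operator on $\Hs$ with a bounded inverse, and let $\mathcal C$ be a bounded operator on $\Hs^n$. Put $\vartheta=S^{-1}\rho$ and
\begin{align*}
\Omega_y&=I\otimes S^{-1}-W\otimes\vartheta-W^\top\otimes\vartheta^*+W^\top W\otimes\rho^*\vartheta,\\
\Omega_x&=-I\otimes S^{-1}\beta+W^\top\otimes\vartheta^*\beta .
\end{align*}
Then $[\Omega_y,\Omega_x]\,\mathcal T\diag(I\otimes S,\mathcal C)\mathcal T^*=[I,0]$.
\end{proposition}

The left side is linear in the unknown operators appearing in $\Omega_y$ and $\Omega_x$. We estimate these as free parameters, ignoring the nonlinear relations among them.

\section{Estimation}\label{sec:3}

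\subsection{Linear pilot estimation}

The asymmetry of $W$ may be concentrated on a few units, so we first cap the largest singular values of $D$. Put $\pi_0=1/(12M^5)$, and let $\theta$ be the $\lceil\pi_0n\rceil$th largest singular value of $D$. Let $H=h\{(D^\top D)^{1/2}\}$, where $h(x)=1$ for $x\le\theta$ and $h(x)=\theta/x$ otherwise. For symmetric $W$, $H=I$. Define
\[
(N_1,\dots,N_6)=\big(H,\ H(W+W^\top),\ HW^\top W,\ HD/\theta,\ H,\ HW^\top\big),
\]
\[
Z_i=\big((N_1Y)_i,\dots,(N_4Y)_i,(N_5X)_i,(N_6X)_i\big)\in\Hs^6 .
\]
If $\theta=0$, then $HD=0$, and the fourth component is deleted throughout. Let $\gamma_y$ and $\gamma_x$ be the matrices with entries $\gamma_{lm}=n^{-1}\tr(N_lN_m^\top)$ for $l,m\le4$ and for $l,m\ge5$, respectively. Set
\[
L=\sqrt n/\log n,\quad\lambda=L^{-a},\quad\mu=L^{-b},\quad S=\Sigma+\lambda,\quad Q=C+\mu .
\]
With $\Upsilon=(\gamma_{11}I,\dots,\gamma_{14}I,0,0)$, the pilot estimator is
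\[
\wh\Theta=(\wh\Theta_1,\dots,\wh\Theta_6)=\Upsilon\wh G^{-1},\qquad
\wh G=\frac1n\sum_{i=1}^nZ_iZ_i^*+\diag(\lambda\gamma_y,\mu\gamma_x)\otimes I .
\]
Its target, read from Proposition~\ref{prop}, is
\begin{equation}\label{eq:Theta}
\Theta=\Big(S^{-1},\ -\tfrac12(\vartheta+\vartheta^*),\ \rho^*\vartheta,\ -\tfrac\theta2(\vartheta-\vartheta^*),\ -S^{-1}\beta,\ \vartheta^*\beta\Big).
\end{equation}
Accordingly, define $\wh Q=n^{-1}\sum_iX_iX_i^*+\mu$ and
\[
\wh S=2(\wh\Theta_1+\wh\Theta_1^*)^{-1},\qquad
\check\beta=-\wh S\wh\Theta_5,\qquad
\check\rho=-\wh S(\wh\Theta_2+\theta^{-1}\wh\Theta_4).
\]
We use $\check\rho$ only under $C_5$, which implies $\theta>0$. If $\wh\Theta_1+\wh\Theta_1^*$ is not positive definite, all estimators are set to zero; the probability of this tends to zero. The computations reduce to linear algebra on the span of the observed curves.

\subsection{FPC regularization and asymptotic properties}

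For $K,J\ge1$, let $\wh P_y=1\{\wh S\ge K^{-a}\}$ and $\wh P_x=1\{\wh Q\ge J^{-b}\}$. Define
\[
\wh\beta=\check\beta\wh P_x,\qquad\wh\rho_1=\check\rho\wh P_y .
\]
Without $C_5$, we instead solve the equation $\beta^*\vartheta=\Theta_6^*$. Let $\mathcal K$ be the set of powers of two in $[1,8K)$, and put
\[
\wh F=\sum_{k\in\mathcal K}k^{c-2a}(\wh Q+k^{-b})^{-1},\quad
v=\sum_{k\in\mathcal K}k^{c-2a+1},\quad
\alpha=\frac{v\log n}{n},\quad d=\frac{a-1}{2a}.
\]
Define
\[
\wh\vartheta=(\check\beta\wh Q\wh F\wh Q\check\beta^*+\alpha\wh S^{2d})^{-1}\check\beta\wh Q\wh F\wh Q\,\wh\Theta_6^*\wh P_y,\qquad
\wh\rho_2=\wh P_y\wh S\wh\vartheta .
\]
Equivalently, $\wh\vartheta$ minimizes, over Hilbert--Schmidt operators $\tau$,
\begin{equation}\label{eq:crit}
\|\wh F^{1/2}\wh Q(\check\beta^*\tau-\wh\Theta_6^*\wh P_y)\|_2^2+\alpha\|\wh S^d\tau\|_2^2 .
\end{equation}
Finally, let
\[
r_n(c)=\begin{cases}
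n^{-2p/(2p+a+1)},&c<2a-1,\\
(n/\log n)^{-2p/(2p+a+1)},&c=2a-1,\\
n^{-2p/(2p+c-a+2)},&c>2a-1 .
\end{cases}
\]

\begin{theorem}\label{th:up}
Assume $C_1$--$C_4$. The following bounds hold uniformly over the models satisfying the stated conditions.
\begin{itemize}
\item[(a)] If $J=n^{1/(2q+b+1)}$, then $\|\wh\beta-\beta\|_2^2=O_P(n^{-2q/(2q+b+1)})$.
\item[(b)] Under $C_5$, if $K=n^{1/(2p+a+1)}$, then $\|\wh\rho_1-\rho\|_2^2=O_P(n^{-2p/(2p+a+1)})$.
\item[(c)] Under $C_6$, if $K=r_n(c)^{-1/(2p)}$, then $\|\wh\rho_2-\rho\|_2^2=O_P\{r_n(c)\}$.
\end{itemize}
\end{theorem}

Call $r_n$ a \emph{lower rate} for $\rho$ over a class of models if, for some $\eta>0$,
\[
\liminf_{n\to\infty}\ \inf_{\wt\rho}\ \sup\ \Pr(\|\wt\rho-\rho\|_2^2\ge\eta r_n)>0 .
\]
The infimum is over all estimators and the supremum is over the class. The definition for $\beta$ is the same.

\begin{theorem}\label{th:low}
Let $c>2q+b+1$, and let $M$ be sufficiently large in terms of $a,b,c,p,q$. Fix any sequence of matrices $W$ meeting the requirements on $W$ in $C_1$. Let $\mathcal P_c$ be the class of models with these weights that satisfy $C_1$--$C_4$ and $C_6$.
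\begin{itemize}
\item[(a)] Over $\mathcal P_c$, $n^{-2q/(2q+b+1)}$ is a lower rate for $\beta$, and $n^{-2p/(2p+a+1)}$ is a lower rate for $\rho$.
\item[(b)] Suppose $\|D\|_2^2=O(nK^{a-c})$ with $K=r_n(c)^{-1/(2p)}$; this holds if $\|D\|_2=O(1)$, and so for symmetric $W$. Then $r_n(c)$ is a lower rate for $\rho$ over $\mathcal P_c$.
\item[(c)] Enlarge $\mathcal P_c$ by allowing $\epsilon$ to be any centered Gaussian vector, independent of $X$, with covariance between $\frac12I\otimes\Sigma$ and $2I\otimes\Sigma$. Over this class, $n^{-2p/(2p+c+1)}$ is a lower rate for $\rho$.
\item[(d)] If $W$ is symmetric and $C_6$ is dropped, then $\rho$ is not identified.
\end{itemize}
\end{theorem}

Thus Theorem~\ref{th:up}(a) and (b) are minimax optimal for every weight sequence they cover, and (c) is minimax optimal for symmetric weights. Theorem~\ref{th:low}(c) gives the precise sense in which exogeneity of $X$ alone yields a polynomially slower rate.

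\begin{remark}\rm
When $\sigma_j\asymp j^{-a}$, the restriction $c>2q+b+1$ loses nothing. Condition $C_6$ makes the $j$th squared singular value of $\beta C^{1/2}$ at least of order $j^{-c}$. Conditions $C_3$--$C_4$ make the sum of those beyond the $j$th $o(j^{-2q-b})$. Together they force $c>2q+b+1$.
\end{remark}

\begin{remark}\rm
Here is an informal explanation of the gain, for diagonal $\beta$. Instruments recover $\rho\beta$, so the $(j,k)$ coefficient of $\rho$ is estimated with variance of order $j^{-a}k^c/n$. The pilot recovers $\beta^*S^{-1}\rho$, which gives $j^{c-2a}k^a/n$. The weak instrument now acts on the index $j$, where the decay of the noise offsets it. Summing over $j,k\le K$ gives $K^{c+1}/n$ and $vK^{a+1}/n$, respectively.
\end{remark}

We say that $T_n$ is \emph{asymptotically Gaussian} if $T_n=T_n^0+o_P(1)$, where $T_n^0$ is centered and tight with bounded second moments, and the bounded Lipschitz distance between its law and the Gaussian law $\mathcal{GP}\{0,\mathrm{Cov}(T_n^0)\}$ tends to zero. If these covariances converge, $T_n$ converges weakly to a Gaussian process. Below, the norm is that of $\mathcal L^2([0,1]^2)$.

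\begin{theorem}\label{th:clt}
Assume $C_1$--$C_4$, with $\rho$, $\beta$ and the laws of $\epsilon_1$ and $\xi_1$ not depending on $n$.
\begin{itemize}
\item[(a)] Suppose that $\{\langle\epsilon_1,u\rangle^4:\langle u,\Sigma u\rangle\le1\}$ and $\{\langle\xi_1,u\rangle^4:\langle u,Cu\rangle\le1\}$ are uniformly integrable. For fixed Hilbert--Schmidt operators $U$ and $U'$, the sequence $\sqrt n(\check\beta-\beta)C^{1/2}U$ is asymptotically Gaussian. Under $C_5$, this holds jointly with $\sqrt n(\check\rho-\rho)\Sigma^{1/2}U'$.
\item[(b)] Suppose that $\Sigma$ and $C$ have finite ranks, and choose $K,J$ as in Theorem~\ref{th:up}. Then $\sqrt n(\wh\beta-\beta)$ is asymptotically Gaussian. This holds jointly with $\sqrt n(\wh\rho_1-\rho)$ under $C_5$, and jointly with $\sqrt n(\wh\rho_2-\rho)$ under $C_6$.
\end{itemize}
\end{theorem}

The leading terms, which determine the covariance operators, are given in \eqref{eq:lin} and \eqref{eq:lin2}. Part (b) is the form of conclusion in Theorem 3.1 of Beyaztas et al.\ (2025), now for explicit estimators and, under $C_5$, with $\beta=0$ allowed. Theorem~\ref{th:low} shows that a root-$n$ rate for the whole surfaces is impossible uniformly over infinite-rank models.

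\begin{remark}\label{rem:rec}\rm
In finite rank, $C_6$ requires $\beta$ to map onto the range of $\Sigma$. It suffices that the ranges of $B_k=\rho^k\beta$, $0\le k<m=\mathrm{rank}\,\Sigma$, span that space. The rank condition of Beyaztas et al.\ (2025) implies this, since each $\E(Y_i\mid X)$ lies in their span. Indeed, by \eqref{eq:Theta},
\[
B_1=-S(2\Theta_2\beta+\Theta_6),\qquad B_{k+2}=-S(2\Theta_2B_{k+1}+\Theta_3B_k),
\]
and $\rho=(\sum_{k<m}B_{k+1}B_k^*)(\sum_{k<m}B_kB_k^*)^{-1}$ on the range of $\Sigma$. Substituting the pilot estimators, on the range of $\wh P_y$, gives an estimator of $\rho$ for which Theorem~\ref{th:clt}(b) holds under this spanning condition.
\end{remark}

\section{Examples}\label{sec:4}

Suppose that $\|W\|$ is bounded and $\|W+W^\top\|_2^2\gtrsim n$. Suppose also that the squares of $(W^\top W)_{ij}$, over pairs $i\ne j$ with $w_{ij}=w_{ji}=0$, have sum at least of order $n$. Then the last inequality in $C_1$ holds: these entries control $x_2$, the other off-diagonal entries then control $x_1$, and the diagonal controls $x_0$. This covers nearest-neighbor weights on square lattices. Condition $C_5$ holds when a positive multiple of $n$ links are unreciprocated and have weights bounded away from zero.

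For the row-normalized exponential weights in the simulations of Beyaztas et al.\ (2025), $W$ is within $O(1)$ in Frobenius norm of a symmetric Toeplitz matrix with a nonconstant continuous symbol. Hence the last inequality in $C_1$ holds for large $n$, and $\|D\|_2=O(1)$. The minimax rate for $\rho$ is therefore $r_n(c)$.

If $a=b=p=q=2$ and $c=8$, the rate for $\rho$ is $n^{-4/7}$ under $C_5$ and $n^{-1/3}$ for symmetric weights, against $n^{-4/13}$ in Theorem~\ref{th:low}(c). All three regimes of $r_n(c)$ occur when $q=(a+1)/2$ and $a>b+3$.

\section{Conclusion}\label{sec:5}

We have removed the finite-rank assumption from the asymptotic theory of SFoFR and found the minimax rates for both coefficient functions. The symmetry of the weights decides whether an instrument is needed to estimate $\rho$.

The results have limits. The tuning uses the exponents and $M$, and the curves are taken to be fully observed. The gain over instrumental methods uses independent errors with a common covariance. Conditions $C_1$ and $C_2$ are not implied by those of Beyaztas et al.\ (2025): for example, they exclude disjoint equal-sized cliques with equal weights, and weights with $\|W\|_2^2=o(n)$. For asymmetry between the ranges of $C_5$ and Theorem~\ref{th:low}(b), our upper bound holds but need not be sharp when $c\ge2a-1$.

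\newpage
\begin{center}\large\bf Supplementary material\end{center}

We work along an arbitrary sequence of models satisfying the conditions, which gives the uniformity in Theorem~\ref{th:up}. Constants in $\lesssim$ do not depend on $n$, and $n$ is large. In all cases $K$ and $J$ grow at least like a power of $n$, and
\begin{equation}\label{eq:K}
K\le n^{1/(2p+a+1)}\le n^{1/4},\qquad J\le n^{1/4},\qquad L/\sqrt n\to0 .
\end{equation}
By $C_3$--$C_4$, the norms $\|\Sigma^{-1/2}\rho\|_2$, $\|\Sigma^{-1/2}\beta\|_2$ and $\|S^{d-1}\rho\|_2$ are bounded.

\begin{proof}[Proof of Proposition~\ref{prop}]
Multiplying out shows that
\[
[\Omega_y,\Omega_x]=(I-W\otimes\rho)^*(I\otimes S^{-1})[I,0]\mathcal T^{-1}.
\]
The product in the proposition is therefore $(I-W\otimes\rho)^*[I,0]\mathcal T^*$. This equals $[I,0]$, because the first block column of $\mathcal T$ has entries $(I-W\otimes\rho)^{-1}$ and $0$.
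\end{proof}

Four lemmas precede the proofs of the theorems.

\begin{lemma}\label{lem:taper}
The norms $\|N_l\|$, $\|\gamma_y^{-1}\|$ and $\|\gamma_x^{-1}\|$ are bounded. Under $C_5$, $\theta^2\ge2/(3M)$.
\end{lemma}

\begin{proof}
We have $0\le H\le I$ and $\mathrm{rank}(I-H)\le\pi_0n$. Hence every matrix $N$ satisfies $\|HN\|_2^2\ge\|N\|_2^2-\pi_0n\|N\|^2$.

For $N=x_0I+x_1(W+W^\top)+x_2W^\top W$, we have $\|N\|^2\le6M^4|x|^2$, so $\|HN\|_2^2\ge n|x|^2/(2M)$. For $N=x_0I+x_1W^\top$, we use $\tr W=0$ and $\|W\|_2^2\ge n/(4M)$ to get $\|HN\|_2^2\ge n|x|^2/(12M)$.

If $\theta>0$, then $\|N_4\|\le1$ and $\|N_4\|_2^2\ge\pi_0n$. Since $H$ commutes with $D$, the matrix $H^2D$ is antisymmetric, so $\gamma_{4l}=0$ for $l\le3$. This proves the first claim. The second follows from $n/M\le\|D\|_2^2\le4M^2\pi_0n+n\theta^2$.
\end{proof}

The martingale argument in the next lemma follows that of Kelejian and Prucha (2001) for scalar quadratic forms. Put
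\[
\mathcal D=\diag(S,S,S,S,Q,Q),\qquad
\Xi=\mathcal D^{-1/2}\diag(\Sigma,\Sigma,\Sigma,\Sigma,C,C)^{1/2},
\]
and $\Delta=\mathcal D^{-1/2}(\wh G-\E\wh G)\mathcal D^{-1/2}$.

\begin{lemma}\label{lem:quad}
For all $u,u'\in\Hs^6$,
\begin{equation}\label{eq:var}
\E\langle u,\Delta u'\rangle^2\lesssim n^{-1}\|\Xi u\|^2\|\Xi u'\|^2 .
\end{equation}
The same holds for $E_Q=Q^{-1/2}\wh QQ^{-1/2}-I$, with $Q^{-1/2}C^{1/2}$ in place of $\Xi$.

Assume also the uniform integrability in Theorem~\ref{th:clt}(a). Consider a sum of a fixed number of terms $\sqrt n\langle u_n,\Delta u_n'\rangle$, with $u_n,u_n'$ bounded and nonrandom. Along any subsequence on which its variance converges, it converges to a centered normal law with the limiting variance.
\end{lemma}

\begin{proof}
Let $\zeta_i=(\epsilon_i,\xi_i)$, with covariance $\Gamma=\diag(\Sigma,C)$. For a bounded self-adjoint block operator $\mathcal A=(\mathcal A_{ij})$, put $\wt{\mathcal A}_{ij}=\Gamma^{1/2}\mathcal A_{ij}\Gamma^{1/2}$. Diagonalizing $\wt{\mathcal A}_{ii}$ gives
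\begin{equation}\label{eq:diag}
\langle\zeta_i,\mathcal A_{ii}\zeta_i\rangle=\sum_l\tau_lz_l^2,\qquad\sum_l|\tau_l|=\|\wt{\mathcal A}_{ii}\|_1,
\end{equation}
where each $z_l$ is an $\mathcal L^4$ limit of linear forms in $\zeta_i$ of variance at most one. To justify this, truncate $\zeta_i$ to finitely many principal components and pass to the limit in trace norm. The off-diagonal terms of the quadratic form are uncorrelated with each other and with the diagonal ones. So $C_2$ and Minkowski's inequality give
\begin{equation}\label{eq:qvar}
\Var\langle\zeta,\mathcal A\zeta\rangle\lesssim\|\wt{\mathcal A}\|_2^2+\sum_i\|\wt{\mathcal A}_{ii}\|_1^2 .
\end{equation}

Say that a linear map $\Phi\zeta=\sum_i\Phi_i\zeta_i\in\mathbb R^n$ has size at most $x$ if $\|\Phi(I\otimes\Gamma^{1/2})\|\le x$ and $\max_i\|\Phi_i\Gamma^{1/2}\|_2\le x$. Since $\tr\Gamma\lesssim1$, every map has size $\lesssim\|\Phi\|$. In the identity
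\[
\langle Y_i,f\rangle=\langle\epsilon_i,f\rangle+\langle(WY)_i,\rho^*f\rangle+\langle X_i,\beta^*f\rangle ,
\]
the first term defines a map of size $\|\Sigma^{1/2}f\|$. The other two define a map of norm $\lesssim\|\rho^*f\|+\|\beta^*f\|\lesssim\|\Sigma^{1/2}f\|$. Also, $(\langle X_i,f\rangle)_i$ has size $\lesssim\|C^{1/2}f\|$. As the $N_l$ are bounded, $\Phi_u\zeta=(\langle Z_i,\mathcal D^{-1/2}u\rangle)_i$ has size $\lesssim\|\Xi u\|$.

Now $n\langle u,\Delta u'\rangle$ is the centered quadratic form with $\mathcal A=(\Phi_u^*\Phi_{u'}+\Phi_{u'}^*\Phi_u)/2$. Three quantities are $\lesssim\|\Xi u\|\|\Xi u'\|$: the norm $\|\wt{\mathcal A}\|$, the Hilbert--Schmidt norm of each block column of $\wt{\mathcal A}$, and each $\|\wt{\mathcal A}_{ii}\|_1$. Thus \eqref{eq:qvar} gives \eqref{eq:var}. The argument for $E_Q$ is the same, since $\E\wh Q=Q$.

For the limit law, take any $\mathcal A$ for which these three quantities are bounded. The centered form is the sum of the martingale differences
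\[
m_i=h_i+2\langle\zeta_i,t_i\rangle,\qquad t_i=\sum_{j<i}\mathcal A_{ij}\zeta_j ,
\]
where $h_i$ is \eqref{eq:diag} minus its mean. The $h_i^2$ are uniformly integrable, by \eqref{eq:diag} and Jensen's inequality. Linear forms in the independent $\zeta_j$ have bounded kurtosis, so
\[
\E\langle\zeta_i,t_i\rangle^4\lesssim\E\|\Gamma^{1/2}t_i\|^4\lesssim(\E\|\Gamma^{1/2}t_i\|^2)^2\lesssim1 .
\]
Hence $m_i/\sqrt n$ satisfies the Lindeberg condition. Moreover,
\[
\E(m_i^2\mid\zeta_1,\dots,\zeta_{i-1})=\E h_i^2+4\langle g_i,\Gamma^{1/2}t_i\rangle+4\|\Gamma^{1/2}t_i\|^2 ,
\]
where $g_i$ is nonrandom and $\|g_i\|^2\le\E h_i^2$.

Let $\mathcal B$ be the strictly lower block triangular part of $\wt{\mathcal A}$. Repeated bisection of the index set writes $\mathcal B$ as a sum of $\lceil\log_2n\rceil$ operators, each made of submatrices of $\wt{\mathcal A}$ on disjoint rows and columns. So $\|\mathcal B\|\lesssim\log n$. It follows that
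\[
\Var\sum_i\langle g_i,\Gamma^{1/2}t_i\rangle=\|\mathcal B^*g\|^2\lesssim n\log^2n .
\]
Applying \eqref{eq:qvar} with $\mathcal B^*\mathcal B$ in place of $\wt{\mathcal A}$ gives the same bound for $\Var\sum_i\|\Gamma^{1/2}t_i\|^2$. The average conditional variance therefore differs from its mean by $o_P(1)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) completes the proof.
\end{proof}

To carry \eqref{eq:var} through products and inverses, define
\[
|U|_L=\inf\{\|U_1\|_2+\sqrt L\|U_2\|:U=U_1+U_2\}.
\]
Then $\|U\|\le|U|_L$ and $|I|_L\le\sqrt L$. If $U$ is diagonal with squared entries at most $x_j+y$, where $x_j,y\ge0$, then $|U|_L^2\le2\sum_jx_j+2Ly$. By $C_3$, we have $\sum_j\sigma_j/(\sigma_j+k^{-a})\lesssim k$ and $(\sigma_j+\lambda)^{1/a}\lesssim j^{-1}1\{j\le L\}+L^{-1}$. Hence, for $1\le k\le L$,
\begin{equation}\label{eq:norms}
|S^{1/2}|_L\lesssim1,\qquad|S^{1/(2a)}|_L^2\lesssim\log n,\qquad|S^{1/2}(S+k^{-a})^{-1/2}|_L^2\lesssim k .
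\end{equation}
The same bounds hold with $(Q,b)$ in place of $(S,a)$.

Call a sequence of random operators $E$ \emph{regular} if
\[
\|UEU'\|_2=O_P(n^{-1/2}|U|_L|U'|_L)
\]
for all nonrandom sequences $U,U'$. Call it \emph{negligible} if this holds with $o_P$. Both properties are preserved by sums, adjoints, and multiplication by uniformly bounded nonrandom operators. A regular $E$ has $\|E\|_2=O_P(L/\sqrt n)=o_P(1)$.

If $E,E'$ are regular and $\|R\|=O_P(1)$, then $ERE'$ is negligible, because
\[
\|UERE'U'\|_2\le\|UE\|_2\|R\|\|E'U'\|_2=O_P(Ln^{-1}|U|_L|U'|_L).
\]
Consequently, if $R$ is nonrandom with $\|R^{-1}\|\lesssim1$ and $E$ is regular, the resolvent identity gives
\begin{equation}\label{eq:inv}
(R+E)^{-1}=R^{-1}-R^{-1}ER^{-1}+\text{negligible}.
\end{equation}
Summing \eqref{eq:var} over orthonormal bases gives $\E\|U\Delta U'\|_2^2\lesssim n^{-1}\|U\Xi\|_2^2\|\Xi U'\|_2^2$. Since $\|\Xi\|\le1$ and $\|\Xi\|_2^2\lesssim L$, the operator $\Delta$ is regular. So is $E_Q$.

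\begin{lemma}\label{lem:pilot}
The operators
\[
S^{1/2}(\wh\Theta-\Theta)\mathcal D^{1/2},\qquad
E_S=S^{-1/2}\wh SS^{-1/2}-I,\qquad
E_\beta=S^{-1/2}(\check\beta-\beta)Q^{1/2}
\]
are regular. Under $C_5$, so is $E_\rho=S^{-1/2}(\check\rho-\rho)S^{1/2}$.
\end{lemma}

\begin{proof}
Let $\mathcal Z_i$ be the linear map $(Y,X)\mapsto Z_i$, and put $\mathcal G(\mathcal V)=n^{-1}\sum_i\mathcal Z_i\mathcal V\mathcal Z_i^*$. This map preserves order, and $\mathcal G(I)=\diag(\gamma_y,\gamma_x)\otimes I$. Each block of $\mathcal G(\mathcal V)$ is an average of the $n$ diagonal blocks of an operator with Hilbert--Schmidt norm $\lesssim\|\mathcal V\|_2$. Hence $\|\mathcal G(\mathcal V)\|_2\lesssim n^{-1/2}\|\mathcal V\|_2$.

Let $\mathcal E=\diag(I\otimes\Sigma,VV^\top\otimes C)$ and $\mathcal J=\diag(\lambda I,\mu I)$. Then $\E\wh G=\mathcal G(\mathcal T\mathcal E\mathcal T^*+\mathcal J)$. We compare it with
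\[
G=\mathcal G\{\mathcal T(\mathcal E+\mathcal J)\mathcal T^*\}.
\]
The $i$th block row of $(H\otimes I)[\Omega_y,\Omega_x]$ is $\Theta\mathcal Z_i$. So Proposition~\ref{prop} gives $\Theta G=\Upsilon$ exactly.

\emph{Conditioning.} Put $A=S^{-1/2}\rho S^{1/2}$, $B=S^{-1/2}\beta Q^{1/2}$ and $\mathcal D_0=\diag(I\otimes S,I\otimes Q)$. Let $\wt{\mathcal N},\wt{\mathcal T}$ be $\mathcal N,\mathcal T$ with $(A,B)$ in place of $(\rho,\beta)$. Both
\[
\wt{\mathcal T}^{-1}=I-\wt{\mathcal N}\qquad\text{and}\qquad
\wt{\mathcal T}=I+(\mathcal D_0^{-1/2}\mathcal N)\mathcal T\mathcal D_0^{1/2}
\]
are uniformly bounded. Also $M^{-2}\mathcal D_0\le\mathcal E+\mathcal J\le M^2\mathcal D_0$, and $\mathcal D^{-1/2}\mathcal Z_i=\mathcal Z_i\mathcal D_0^{-1/2}$. By Lemma~\ref{lem:taper}, $\wt G=\mathcal D^{-1/2}G\mathcal D^{-1/2}$ and its inverse are uniformly bounded.

\emph{Bias.} Put $\wt{\mathcal J}=\mathcal D_0^{-1}\mathcal J$. Since $\wt{\mathcal T}-I=\wt{\mathcal T}\wt{\mathcal N}$,
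\begin{align*}
\|\mathcal D^{-1/2}(G-\E\wh G)\mathcal D^{-1/2}\|_2
&=\|\mathcal G(\wt{\mathcal T}\wt{\mathcal J}\wt{\mathcal T}^*-\wt{\mathcal J})\|_2
\lesssim n^{-1/2}\|\wt{\mathcal N}\wt{\mathcal J}\|_2\\
&\lesssim\lambda\|S^{-1/2}\rho S^{-1/2}\|_2+\mu\|S^{-1/2}\beta Q^{-1/2}\|_2 .
\end{align*}
With $x=\max(\sigma_j^{-1/a},\nu_k^{-1/b})\ge1/M$, we have
\[
\frac{\mu}{\sqrt{(\sigma_j+\lambda)(\nu_k+\mu)}}\le L^{-b}\min(x,L)^{(a+b)/2}\le L^{-(b+1)/2}x^{(a+1)/2}.
\]
By $C_4$, the term containing $\beta$ is $O(L^{-(b+1)/2})$. In the same way, the term containing $\rho$ is $O(L^{-(a+1)/2})$. Both are $o(n^{-1/2})$, so the bias is negligible.

\emph{Expansion.} Since $S^{1/2}\Upsilon\mathcal D^{-1/2}=\Upsilon$, equation \eqref{eq:inv} shows that $S^{1/2}(\wh\Theta-\Theta)\mathcal D^{1/2}$ equals
\[
(\Lambda_1,\dots,\Lambda_6):=-\Upsilon\wt G^{-1}\Delta\wt G^{-1}
\]
up to a negligible term. By \eqref{eq:Theta},
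\[
S^{1/2}\Theta\mathcal D^{1/2}=\big(I,\,-\tfrac12(A+A^*),\,A^*A,\,-\tfrac\theta2(A-A^*),\,-B,\,A^*B\big).
\]
Put $\Lambda_0=(\Lambda_1+\Lambda_1^*)/2$. By \eqref{eq:inv} and the product rule, up to negligible terms,
\begin{equation}\label{eq:lin}
E_S=-\Lambda_0,\qquad E_\beta=-\Lambda_5-\Lambda_0B,\qquad E_\rho=-\Lambda_2-\theta^{-1}\Lambda_4-\Lambda_0A .
\end{equation}
The last relation uses $C_5$, under which $\theta^{-1}\lesssim1$.
\end{proof}

From now on we work on the event $\max(\|E_S\|,\|E_Q\|)\le1/2$, whose probability tends to one. On it, $S/2\le\wh S\le2S$ and $Q/2\le\wh Q\le2Q$. The bias bound in the next lemma uses a standard device from spectral regularization (Bauer et al., 2007).

\begin{lemma}\label{lem:cut}
For regular $E$ and nonrandom $U$,
\[
\|UES^{-1/2}\wh P_y\|_2^2=O_P(|U|_L^2K^{a+1}/n),\qquad
\|UEQ^{-1/2}\wh P_x\|_2^2=O_P(|U|_L^2J^{b+1}/n).
\]
Moreover, $\|\rho(I-\wh P_y)\|_2+\|(I-\wh P_y)\rho\|_2=O_P(K^{-p})$ and $\|\beta(I-\wh P_x)\|_2=O_P(J^{-q})$.
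\end{lemma}

\begin{proof}
Put $\kappa=K^{-a}$, and factor
\[
ES^{-1/2}\wh P_y=\{E(I+E_S)\}\,\{S^{1/2}(S+\kappa)^{-1/2}\}\,\{(S+\kappa)^{1/2}\wh S^{-1}\wh P_y\}.
\]
The first factor is regular, and the second is bounded in \eqref{eq:norms}. The squared norm of the third is at most $\sup_{x\ge\kappa}(2x+\kappa)/x^2=3/\kappa$. This gives the first bound.

Let $f(x)=\max(x,\kappa)^{p/a}$. By $C_4$, $\|\rho f(S)^{-1}\|_2\lesssim1$, so
\[
\|\rho(I-\wh P_y)\|_2\lesssim\|f(S)(I-\wh P_y)\|\le K^{-p}+\|f(S)-f(\wh S)\|_2 .
\]
Expanding in the eigenbases of $S$ and $\wh S$ bounds the last term by $\|S-\wh S\|_2$ times the Lipschitz constant of $f$ on a bounded interval. That constant is $\lesssim\max(1,K^{a-p})$. Also $\|S-\wh S\|_2=\|S^{1/2}E_SS^{1/2}\|_2=O_P(n^{-1/2})$, and $n^{-1/2}\le K^{-\max(p,a)}$ by \eqref{eq:K}. So the last term is $O_P(K^{-p})$.

The same argument applies to $\rho^*$. The bounds for $\wh P_x$ follow on replacing $(S,\rho,K,a,p)$ by $(Q,\beta,J,b,q)$.
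\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
We have
\[
\wh\beta-\beta=S^{1/2}E_\beta Q^{-1/2}\wh P_x-\beta(I-\wh P_x),\qquad
\wh\rho_1-\rho=S^{1/2}E_\rho S^{-1/2}\wh P_y-\rho(I-\wh P_y).
\]
By Lemmas~\ref{lem:pilot} and~\ref{lem:cut}, the squared norms are $O_P(J^{b+1}/n+J^{-2q})$ and $O_P(K^{a+1}/n+K^{-2p})$. This proves (a) and (b).

For (c), put $e_n^2=vK^{a+1}/n$. In the three regimes, $v$ has order $1$, $\log K$ and $K^{c-2a+1}$. Hence $e_n^2\asymp K^{-2p}=r_n(c)$ and $n^{-1}\log n\le\alpha\le e_n^2$.

\emph{Step 1: the criterion at a comparison point.} Let $F$ be $\wh F$ with $Q$ in place of $\wh Q$, and put $\Psi=F^{1/2}Q^{1/2}$. Then
\[
\Psi^2\le\sum_{k\in\mathcal K}k^{c-2a}\{C(C+k^{-b})^{-1}+\mu k^b\}.
\]
Since $L\mu k^b\le k$ for $k\le L$, this gives $|\Psi|_L^2\lesssim v$. We also have $F/2\le\wh F\le2F$. As $0<2d<1$, the L\"owner--Heinz inequality gives $S^{2d}/2\le\wh S^{2d}\le2S^{2d}$.

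By Lemma~\ref{lem:pilot} and the regularity of $E_Q$, there are regular $E',E''$ with
\[
\wh Q\check\beta^*=Q^{1/2}(B^*+E')S^{1/2},\qquad
\wh Q\wh\Theta_6^*=Q^{1/2}(B^*A+E'')S^{-1/2}.
\]
At $\vartheta_0=S^{-1}\rho\wh P_y$, the criterion \eqref{eq:crit} is therefore at most
\[
2\|\Psi(E'A-E'')S^{-1/2}\wh P_y\|_2^2+2\alpha\|S^{d-1}\rho\|_2^2=O_P(e_n^2),
\]
by Lemma~\ref{lem:cut}. Its value at $\wh\vartheta$ is no larger. With $\delta=\wh\vartheta-\vartheta_0$, the triangle inequality gives
\begin{equation}\label{eq:basic}
\|\Psi(B^*+E')S^{1/2}\delta\|_2+\sqrt\alpha\,\|S^d\delta\|_2=O_P(e_n).
\end{equation}

\emph{Step 2: use of $C_6$.} Since $1/2-d=1/(2a)$, equations \eqref{eq:norms} and \eqref{eq:basic} give
\[
\|\Psi E'S^{1/2}\delta\|_2\le\|\Psi E'S^{1/(2a)}\|\,\|S^d\delta\|_2=O_P(\sqrt\alpha)\|S^d\delta\|_2=O_P(e_n).
\]
Thus $\|F^{1/2}Q\beta^*\delta\|_2=\|\Psi B^*S^{1/2}\delta\|_2=O_P(e_n)$.

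Let $\kappa=K^{-a}$ and $P=1\{\Sigma\ge\kappa/4\}$, and note that $\lambda\le\kappa/4$. As $x^2/(x+k^{-b})$ increases in $x$, condition $C_6$ yields
\[
\beta QFQ\beta^*\ge M^{-1}\sum_{k\in\mathcal K}k^{-2a}1\{\Sigma\ge k^{-a}\}\gtrsim S^2P .
\]
For the last inequality, take an eigenvalue $\sigma\ge\kappa/4$ and the least $k\in\mathcal K$ with $k^{-a}\le\sigma$. It exists because $\max\mathcal K\ge4K$, and it satisfies $k^{-a}\gtrsim\sigma\ge(\sigma+\lambda)/2$. We conclude that $\|SP\delta\|_2=O_P(e_n)$.

\emph{Step 3: the estimated projection.} Put
\[
\omega_n=\|(\wh S-S)S^{-d}\|=\|S^{1/2}E_SS^{1/(2a)}\|=O_P(\sqrt\alpha),
\]
and let $R=\wh P_y\wh S(I-P)S^{-d}$. Direct multiplication shows that
\[
R=\wh P_y(\wh S-S)S^{-d}(I-P)+(\wh S^{-1}\wh P_y)\,R\,S(I-P).
\]
Here $\|\wh S^{-1}\wh P_y\|\le1/\kappa$ and $\|S(I-P)\|\le\kappa/2$, so $\|R\|\le2\omega_n$. Splitting $\delta=P\delta+(I-P)\delta$ gives
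\[
\|\wh P_y\wh S\delta\|_2\le\|SP\delta\|_2+3\omega_n\|S^d\delta\|_2=O_P(e_n).
\]
Finally,
\[
\wh\rho_2-\rho=\wh P_y\wh S\delta+\wh P_y(\wh S-S)S^{-1}\rho\wh P_y+(\wh P_y\rho\wh P_y-\rho).
\]
The second term has Hilbert--Schmidt norm at most $\omega_n\|S^{d-1}\rho\|_2=O_P(e_n)$. The third is $O_P(K^{-p})$ by Lemma~\ref{lem:cut}. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
We use two standard facts (Tsybakov, 2009, Chapter 2). Write $\KL$ for Kullback--Leibler divergence.

\emph{Assouad's bound.} Let models be indexed by binary vectors $\omega$, with $\KL\le1/2$ between neighbors. Suppose the parameter has coefficients $\omega_lh_l$ in an orthonormal system. Then $R_n=\sum_lh_l^2$ is a lower rate. Indeed, Assouad's argument shows that the loss $\sum_l\min\{(\wt x_l-\omega_lh_l)^2,h_l^2\}$ has maximal expectation $\gtrsim R_n$. As this loss is at most $R_n$, the probability bound follows.

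\emph{Fano's bound.} Suppose $N\to\infty$ models have pairwise squared distances $\gtrsim r_n$ and pairwise $\KL\le(\log N)/16$. Then $r_n$ is a lower rate.

Take $V=I$ and Gaussian curves with $\Sigma\phi_j=j^{-a}\phi_j$ and $C\phi_j=j^{-b}\phi_j$. Define $\beta_0\phi_j=j^{(b-c)/2}\phi_j$. Since $c>2q+b+1$, this satisfies $C_4$ for large $M$. It satisfies $C_6$ with $1/2$ in place of $M^{-1}$. Below, $\eta>0$ is a small constant. All the operators $\rho$ used have $\|\rho\|\le1/(2M)$ for large $n$, so $C_1$ holds.

\emph{The bound for $\beta$.} Take $\rho=0$, an integer $J\asymp n^{1/(2q+b+1)}$, and
\[
\beta=\beta_0+\phi_1h^*,\qquad h=\sum_{J<k\le2J}\omega_k(\eta k^b/n)^{1/2}\phi_k .
\]
Neighbors have $\KL=\eta/2$, and $R_n\asymp\eta J^{-2q}$, so $C_4$ holds.

To check $C_6$, let $\chi=C(C+k^{-b})^{-1/2}$, which has norm at most one. We have $|\langle u,\phi_1\rangle|=|\langle\beta^*u,\phi_1\rangle|\le\sqrt2\|\chi\beta^*u\|$. Hence $\|\chi\beta_0^*u\|\le(1+\sqrt2\|h\|)\|\chi\beta^*u\|$, which gives $C_6$. Assouad's bound applies.

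\emph{A divergence bound.} Now fix $\beta=\beta_0$, and let $\rho=\Sigma^{1/2}A\Sigma^{-1/2}$. Here $A$ is antisymmetric, involves finitely many $\phi_j$, and has $\|A\|\le1/(2M)$. The remaining coordinates are independent of these and their law does not depend on $A$.

Let $x$ be the standardized predictor scores, and put $B=\diag(j^{(a-c)/2})$. Given $x$, the scores of $\Sigma^{-1/2}Y$ are Gaussian with mean $(I-W\otimes A)^{-1}(I\otimes B)x$. Their precision matrix is
\[
(I-W\otimes A)^*(I-W\otimes A)=I-D\otimes A+W^\top W\otimes A^*A ,
\]
with spectrum in $[1/4,9/4]$. The Gaussian divergence formula gives, for two such operators $A,A'$,
\begin{align}
\KL\lesssim{}&\|D\|_2^2\|A-A'\|_2^2+n\|A^*A-A'^*A'\|_2^2\notag\\
&+\|\{W\otimes(A-A')\}(I-W\otimes A)^{-1}(I\otimes B)\|_2^2 .\label{eq:KL}
\end{align}

\emph{The bound for $\rho$ in (a), and (b) for $c\le2a-1$.} Round $K$ to an integer. For $1\le m\le K$, take
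\[
A=\sum_{j\le m}\ \sum_{K<k\le2K}\omega_{jk}\tau_j(\phi_j\phi_k^*-\phi_k\phi_j^*),\qquad\tau_j^2=\eta j^{c-a}/n .
\]
Then $\langle\phi_j,\rho\phi_k\rangle=\omega_{jk}\tau_j(k/j)^{a/2}$, and the transposed coefficient is smaller in absolute value. So
\[
R_n\asymp\eta n^{-1}K^{a+1}\sum_{j\le m}j^{c-2a},\qquad\|A\|_2^2\le2R_n ,
\]
and $C_4$ holds when $R_n\asymp\eta K^{-2p}$. Insert $(I-W\otimes A)^{-1}=I+O(\|A\|)$ in \eqref{eq:KL}. Changing one $\omega_{jk}$ then gives
\[
\KL\lesssim\tau_j^2\big(\|D\|_2^2+nR_n+nj^{a-c}\big).
\]

With $m=1$ and $K\asymp n^{1/(2p+a+1)}$, this is $O(\eta)$ for every admissible $W$, and $R_n\asymp\eta K^{-2p}$. This proves (a), and also (b) for $c<2a-1$.

For $c=2a-1$, take $m=K\asymp(n/\log n)^{1/(2p+a+1)}$. Again $R_n\asymp\eta K^{-2p}$. Since $K^{-2p}\le K^{a-c}\le j^{a-c}$ and $\|D\|_2^2\lesssim nK^{a-c}$, we have $\KL=O(\eta)$. Assouad's bound proves (b) in this case.

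\emph{Part (b) for $c>2a-1$.} We choose alternatives for which $A^*A$ is constant. Let $m\asymp n^{1/(2p+c-a+2)}$ be an integer. For an absolute constant $c_0$, at least half of all $m\times m$ sign matrices have norm at most $c_0\sqrt m$ (Vershynin, 2018, Theorem 4.4.5). By Hoeffding's inequality, a Hamming ball of radius $m^2/4$ contains a fraction at most $e^{-m^2/8}$ of all sign matrices. Greedy selection thus gives at least $e^{m^2/8}/2$ sign matrices obeying the norm bound, at mutual Hamming distance at least $m^2/4$.

Divide each by $c_0\sqrt m$ to get a contraction $T$, and form
\[
O_T=\begin{pmatrix}T&(I-TT^\top)^{1/2}\\(I-T^\top T)^{1/2}&-T^\top\end{pmatrix},\qquad
A_T=\tau\begin{pmatrix}0&O_T\\-O_T^\top&0\end{pmatrix},\qquad\tau^2=\eta m^{-2p-1}.
\]
The matrix $O_T$ is the Halmos dilation of $T$, and is orthogonal. Let $A_T$ act on $\phi_{m+1},\dots,\phi_{5m}$, and let $P$ project on their span. Then $A_T^*A_T=\tau^2P$ for every $T$.

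Distinct alternatives satisfy $\|\rho-\rho'\|_2^2\asymp\|A-A'\|_2^2\asymp m\tau^2=\eta m^{-2p}$, and $C_4$ holds. Since $P$ commutes with every $A_T$, we may replace $B$ by $PB$ in \eqref{eq:KL}. Hence
\[
\KL\lesssim m\tau^2(\|D\|_2^2+nm^{a-c})\lesssim\eta m^2 .
\]
Fano's bound gives the lower rate $m^{-2p}\asymp r_n(c)$.

\emph{Part (c).} Take an integer $K\asymp n^{1/(2p+c+1)}$, and let $\rho=\Sigma^{1/2}A\Sigma^{-1/2}$ with
\[
A=\tau\sum_{K<k\le2K}\omega_k\phi_1\phi_k^*,\qquad\tau^2=\eta K^{c-a}/n .
\]
Let $\epsilon=(I-W\otimes\rho)\epsilon'$, where the $\epsilon_i'$ are i.i.d.\ Gaussian with covariance $\Sigma$. Since $\|A\|\to0$, the covariance of $\epsilon$ is admissible. As $\rho^2=0$,
\[
Y=(I+W\otimes\rho)(I\otimes\beta_0)X+\epsilon' .
\]
Changing $\omega_k$ gives $\KL=\frac12\|W\|_2^2\tau^2k^{a-c}=O(\eta)$. Also $R_n\asymp\eta K^{c+1}/n\asymp\eta K^{-2p}$, so $C_4$ holds and Assouad's bound applies.

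\emph{Part (d).} Take $\beta=0$ and $A=\pm\eta(\phi_1\phi_2^*-\phi_2\phi_1^*)$. When $D=0$, both signs give the same precision matrix, and hence the same law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
(a) We may assume that $U$ maps into the closure of the range of $C$. We have
\[
(\check\beta-\beta)C^{1/2}U=S^{1/2}E_\beta Q^{-1/2}C^{1/2}U .
\]
Here $|S^{1/2}-\Sigma^{1/2}|_L\le\sqrt{L\lambda}\to0$, and $\|Q^{-1/2}C^{1/2}U-U\|_2\to0$ by dominated convergence. By \eqref{eq:lin}, the statistic equals
\[
T_n^0=-\sqrt n\,\Sigma^{1/2}(\Lambda_5+\Lambda_0B)U
\]
up to $o_P(1)$. The leading term for $\check\rho$ is likewise $-\sqrt n\,\Sigma^{1/2}(\Lambda_2+\theta^{-1}\Lambda_4+\Lambda_0A)U'$, where $U'$ is taken to map into the closure of the range of $\Sigma$.

Let $(f_k)$ be an orthonormal basis. By \eqref{eq:var}, $\Var\langle\phi_j,T_n^0f_k\rangle\lesssim\sigma_j\|Uf_k\|^2$. This bound is summable and does not depend on $n$, and the same holds for $\check\rho$. Hence the leading terms are tight, as are the Gaussian laws with the same covariances.

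Every subsequence has a further subsequence along which all covariances of coordinates converge. Along it, Lemma~\ref{lem:quad} and the Cram\'er--Wold device show that the leading terms and their Gaussian counterparts have the same weak limit. So the bounded Lipschitz distance tends to zero.

(b) Let $\Hs_y$ and $\Hs_x$ be the ranges of $\Sigma$ and $C$. As these are finite-dimensional, the uniform integrability in (a) follows from $C_2$. By $C_4$, all $Y_i$ lie in $\Hs_y$, and all $X_i$ lie in $\Hs_x$.

Thus $\wh S=\lambda$ on $\Hs_y^\perp$ and $\wh Q=\mu$ on $\Hs_x^\perp$. On $\Hs_y$ and $\Hs_x$, they converge in probability to $\Sigma$ and $C$. Since $\lambda<K^{-a}\to0$ and $\mu<J^{-b}\to0$, the operators $\wh P_y$ and $\wh P_x$ equal the projections on $\Hs_y$ and $\Hs_x$ with probability tending to one. The claims for $\wh\beta$ and $\wh\rho_1$ follow from (a), with $U$ and $U'$ the pseudoinverses of $C^{1/2}$ and $\Sigma^{1/2}$.

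For $\wh\rho_2$, which then vanishes off $\Hs_y$, restrict all operators to these two spaces. By Lemma~\ref{lem:pilot}, $\wh\Theta-\Theta$ is a uniformly bounded linear function of $\Delta$ plus $o_P(n^{-1/2})$.

Put $w=\sum_{k\in\mathcal K}k^{c-2a}$ and $R=QFQ/w$. As a convex combination of the operators $Q^2(Q+k^{-b})^{-1}$, $R$ and its inverse are uniformly bounded, and $\wh Q\wh F\wh Q/w-R=o_P(1)$. By $C_6$, $\beta$ is onto $\Hs_y$, so $(\beta R\beta^*)^{-1}$ is uniformly bounded. Also $\alpha/w\le8K\log n/n=o(n^{-1/2})$. The formula for $\wh\vartheta$ therefore gives
\begin{equation}\label{eq:lin2}
\wh\rho_2-\rho=(\wh S-S)\vartheta+S(\beta R\beta^*)^{-1}\beta R\{(\wh\Theta_6-\Theta_6)^*-(\check\beta-\beta)^*\vartheta\}+o_P(n^{-1/2}).
\end{equation}
This is again a uniformly bounded linear function of $\Delta$ plus $o_P(n^{-1/2})$, and Lemma~\ref{lem:quad} applies.

Finally, the estimator in Remark~\ref{rem:rec} is a smooth function of $(\wh\Theta_1,\wh\Theta_2,\wh\Theta_3,\wh\Theta_5,\wh\Theta_6)$ near their limit, and that function equals $\rho$ at $\Theta$. A Taylor expansion gives the same conclusion for it.
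\end{proof}

\section*{References}
\begin{description}\small
\item Ando, T. and Hoshino, T. (2025). Dynamic network autoregressive models for functional panel data. arXiv:2502.13431.
\item Bauer, F., Pereverzev, S. and Rosasco, L. (2007). On regularization algorithms in learning theory. \emph{J. Complexity} 23, 52--72.
\item Beyaztas, U., Shang, H. L. and Sezer, G. B. (2026). Penalized spatial function-on-function regression. Cited as described in Fidan et al.\ (2026).
\item Beyaztas, U., Shang, H. L., Sezer, G. B., Mandal, A., Zoh, R. S. and Tekwe, C. D. (2025). Spatial function-on-function regression. \emph{J. Agric. Biol. Environ. Stat.}, doi:10.1007/s13253-025-00708-3. Statements refer to arXiv:2412.17327.
\item Bramoull\'e, Y., Djebbari, H. and Fortin, B. (2009). Identification of peer effects through social networks. \emph{J. Econometrics} 150, 41--55.
\item Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} 27, 497--521.
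\item Fidan, E., Beyaztas, U. and Bandyopadhyay, S. (2026). Spatial function-on-function quantile regression. arXiv:2608.20919.
\item Forbes, P. G. M. and Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. \emph{Linear Algebra Appl.} 473, 261--283.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.} 35, 70--91.
\item Hoshino, T. (2024). Functional spatial autoregressive models. arXiv:2402.14763.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 695--709.
\item Imaizumi, M. and Kato, K. (2018). PCA-based estimation for functional linear regression with functional responses. \emph{J. Multivariate Anal.} 163, 15--36.
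\item Kelejian, H. H. and Prucha, I. R. (2001). On the asymptotic distribution of the Moran I test statistic with applications. \emph{J. Econometrics} 104, 219--257.
\item Lee, L.-F. (2007). GMM and 2SLS estimation of mixed regressive, spatial autoregressive models. \emph{J. Econometrics} 137, 489--514.
\item Liang, X. and Zou, T. (2023). Quasi-score matching estimation for spatial autoregressive model with random weights matrix and regressors. arXiv:2305.19721.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Yang, K. and Lee, L.-F. (2017). Identification and QML estimation of multivariate and simultaneous equations spatial autoregressive models. \emph{J. Econometrics} 196, 196--214.
\item Zhu, X., Huang, D., Pan, R. and Wang, H. (2020). Multivariate spatial autoregressive model for large scale social networks. \emph{J. Econometrics} 215, 591--606.
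\end{description}

\end{document}
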